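\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\da}{\partial^{[\alpha]}}
\begin{document}

\begin{center}
{\Large\sc Lower bounds and converse theorems\\ for the large and moderate deviations\\[0.15cm] of recursive kernel estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
{\bf Abstract:} Mokkadem, Pelletier and Thiam proved pointwise large and moderate deviations principles for the recursive kernel estimators of a density and its derivatives, with a power or a regularly varying bandwidth. We show how far these results can be taken, at a point where the density is continuous and positive, under a condition that makes the variance of the normalized error vanish. At their speed, no bandwidth of order $O(n^{-a})$ improves on the rate function of $n^{-a}$ for all large $n$. For a nonincreasing bandwidth, if the normalized log-probability of exceeding one single positive level has a nonzero limit, then the bandwidth is regularly varying and the whole principle holds. For the density estimator with a nonincreasing bandwidth, a large deviations principle with a nondegenerate upper tail holds at some speed if and only if the bandwidth is regularly varying. This last equivalence fails for the derivatives.
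\end{quote}

\noindent{\bf Key words and phrases:} Recursive kernel estimation; Large and moderate deviations principles; Regular variation; Mercerian theorems

\section{Introduction}
Consider independent $\R^d$-valued observations $X_1,X_2,\ldots$ with a common bounded density $f$. Given a kernel $K$ and a bandwidth $h_n\to0$, Wolverton and Wagner (1969) and Yamato (1971) estimate $f$ by
\begin{equation}\label{rec}
f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\left(\frac{x-X_i}{h_i}\right).
\end{equation}
Each observation keeps the bandwidth it received on arrival. This makes $f_n$ cheap to update, but it also makes the law of $f_n(x)$ depend on the whole history $h_1,\ldots,h_n$.

This dependence is visible in the known deviations results. For the nonrecursive Rosenblatt estimator, the pointwise large deviations principle only requires $h_n\to0$ and $nh_n^d\to\infty$; see Louani (1998), Gao (2003), and Mokkadem, Pelletier and Worms (2005). For the estimator \eqref{rec}, Mokkadem, Pelletier and Thiam (2006), cited below as MPT, assume $h_n=cn^{-a}$. They assume that $(h_n)$ is regularly varying to treat moderate deviations and derivatives. Slaoui (2013) studies the weighted estimators of Mokkadem, Pelletier and Slaoui (2009). He keeps $h_n=cn^{-a}$ for the large deviations of \eqref{rec}, and assumes regular variation in his other results. All these conditions are sufficient ones. We know of no earlier necessary condition on the regularity of $(h_n)$.

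A real sequence $(Z_n)$ is said to satisfy a large deviations principle (LDP) with speed $\nu_n\to\infty$ and good rate function $I:\R\to[0,\infty]$ when $I$ has compact level sets and
\[
\liminf_{n\to\infty}\frac{\log\PP[Z_n\in O]}{\nu_n}\ge-\inf_OI,\qquad
\limsup_{n\to\infty}\frac{\log\PP[Z_n\in F]}{\nu_n}\le-\inf_FI
\]
for all open $O$ and closed $F$. When $Z_n$ is an estimation error multiplied by $v_n\to\infty$, one speaks of a moderate deviations principle (MDP).

Let $\da$ be a partial derivative of order $|\alpha|\ge0$, and set $p=d+2|\alpha|$. The pointwise results of MPT concern $Z_n=v_n(\da f_n(x)-\da f(x))$, with $v_n\equiv1$ or $v_n\to\infty$. Their speed is $\sum_{i\le n}h_i^p/v_n^2$, and their rate function depends on the exponent $a$ of the bandwidth. In the following summary, $f$ is continuous and positive at $x$, the bias of $Z_n$ tends to zero, and so does the order $v_n^2n^{-2}\sum_{i\le n}h_i^{-p}$ of its variance.

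We first prove a lower bound that needs no regularity. If $h_n=O(n^{-a})$ with $0<a<1/p$, then the large deviations lower bound, with the speed of MPT and the rate function they found for $n^{-a}$, holds along a subsequence. The subsequence does not depend on the kernel, the density or the size of the deviation.

We then prove a converse to the pointwise theorems of MPT. Let $(h_n)$ be nonincreasing, and suppose that
\[
\frac{v_n^2}{\sum_{i=1}^nh_i^p}\log\PP[Z_n\ge t]
\]
has a nonzero limit for \emph{one} $t>0$. Then $(h_n)$ is regularly varying, and the whole principle follows.

We finally ask whether another speed could do better, and here the density and its derivatives behave differently. For nonincreasing $(h_n)$, the sequence $(f_n(x)-f(x))$ satisfies a LDP with a nondegenerate upper tail, at some speed, if and only if $(h_n)$ is regularly varying. Thus rounding $n^{-a}$ up to a power of $2$ destroys the LDP of the density estimator. The derivatives estimators keep theirs, at a modified speed.

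Statements that deduce regular variation from the convergence of a ratio are called Mercerian. The classical ones, due to Karamata and to Drasin and Shea (1976), concern linear transforms; see Bingham, Goldie and Teugels (1987, Section 1.6 and Chapter 5). Our ratio involves a Legendre transform and is nonlinear in the bandwidth. The main step is to show that the optimal exponential tilt of the newest observation is asymptotically constant. This leads to an order-preserving integral equation, which we solve by the maximum argument familiar from the theorem of Choquet and Deny (1960).

The subsequences in our lower bound are one-sided P\'olya peaks, and the estimate of their logarithmic density is in the spirit of Barry (1963). For quadratic rate functions, the extremal role of powers is akin to their role among Muckenhoupt weights (Korenovskii (1992)). Convergence of the power sums of the weights is a known sufficient condition for the LDP of weighted i.i.d.\ sums (Kiesel and Stadtm\"uller (2000)); the proof of Theorem \ref{free} uses such sums in the opposite direction.

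\section{Assumptions and Results}
Weights cause no extra difficulty, so we allow them. Let $g_n>0$, $G_n=g_1+\cdots+g_n$, $G_0=0$ and $\gamma_n=g_n/G_n$. From now on,
\[
\da f_n(x)=\frac1{G_n}\sum_{i=1}^n\frac{g_i}{h_i^{d+|\alpha|}}L\left(\frac{x-X_i}{h_i}\right),\qquad L=\da K.
\]
For $|\alpha|=0$, this is the estimator of Mokkadem, Pelletier and Slaoui (2009) with stepsize $(\gamma_n)$, and \eqref{rec} is the case $g_n\equiv1$. We fix $x\in\R^d$, a positive sequence $(v_n)$ and a real sequence $(\theta_n)$, and set
\[
Z_n=v_n\left(\da f_n(x)-\theta_n\right),\qquad A_n=\sum_{i=1}^nh_i^p,\qquad B_n=\sum_{i=1}^ng_i^2h_i^{-p}.
\]
The following assumptions are in force throughout.
\begin{description}
\item (C1) i) $K$ is integrable with $\int K=1$, and $L$ is bounded and integrable with $\int L^2>0$.\\
ii) $f$ is bounded and continuous at $x$, and $f(x)>0$.
\item (C2) $h_n\to0$, $G_n\to\infty$ and $\gamma_n\to0$.
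\item (C3) i) Either $v_n\equiv1$ or $v_n\to\infty$, and $v_n^2B_n/G_n^2\to0$.\\
ii) $v_n\left(\E[\da f_n(x)]-\theta_n\right)\to0$.
\end{description}

\paragraph{Remark} For the estimator \eqref{rec} with nonincreasing $(h_n)$ and $v_n\equiv1$, (C3)i) means that $nh_n^p\to\infty$. In (C3)ii), one can always center at the mean. One can take $\theta_n=\da f(x)$ whenever the bias is $o(1/v_n)$, which is automatic if $|\alpha|=0$ and $v_n\equiv1$.

\medskip
We call $|\alpha|=0$, $v_n\equiv1$ the \emph{Poisson case}, and all the other cases \emph{quadratic}. Set
\[
\kappa(u)=\begin{cases}
f(x)\int\left(e^{uK(z)}-1-uK(z)\right)dz&\text{in the Poisson case,}\\
\frac12u^2f(x)\int L^2(z)\,dz&\text{in the quadratic case.}
\end{cases}
\]
The function $\kappa$ is entire, $\kappa(0)=\kappa'(0)=0$, and $\kappa''>0$ on $\R$. The interval $\mathcal R=\kappa'(\R)$ equals $]-f(x),\infty[$ in the Poisson case with $K\ge0$ a.e., and equals $\R$ otherwise. A star denotes the Fenchel--Legendre transform. We define
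\[
\Gamma_\rho(u)=\int_0^1s^{-\rho}\kappa(us^\rho)\,ds\quad(0\le\rho\le1),\qquad
I_\rho=(1-\rho)\Gamma_\rho^*\quad(0\le\rho<1).
\]
With $\rho=ap$, $I_\rho$ is the rate function in Theorems 1--3 of MPT. In the quadratic case, $I_\rho(t)=(1-\rho^2)t^2/(2f(x)\int L^2)$. The tail probabilities are written
\[
P_n(t)=\PP[Z_n\ge t]\ \text{ if }t>0,\qquad P_n(t)=\PP[Z_n\le t]\ \text{ if }t<0.
\]

The bandwidth and the weights enter our results through the step function
\[
y(s)=y_i:=h_i^p/g_i\qquad\text{for }G_{i-1}<s\le G_i.
\]
With $A(T)=\int_0^Ty$, we have $A_n=A(G_n)$ and $B_n=\int_0^{G_n}1/y$. Recall that $y$ varies regularly with exponent $-\rho$ if $y(sT)/y(T)\to s^{-\rho}$ as $T\to\infty$, for all $s>0$. Where indicated, we also assume:
\begin{description}
\item (M) $(y_n)$ is nonincreasing.
\end{description}
For the estimator \eqref{rec}, (M) says that $(h_n)$ is nonincreasing, and $y$ varies regularly with exponent $-\rho$ exactly when $(h_n)$ does with exponent $-\rho/p$.

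\subsection{Lower bound for arbitrary bandwidths}
\begin{theo}\label{low}\textbf{(Optimality of the rate function \boldmath$I_\rho$)}\\
Let (C1)--(C3) hold and let $0\le\rho<1$.
\begin{enumerate}
\item If $\liminf\log A_n/\log G_n\le1-\rho$, there is an infinite set $\mathcal N$ of integers such that, for every open $O\subset\R$,
\begin{equation}\label{lb}
\liminf_{n\to\infty,\ n\in\mathcal N}\frac{v_n^2}{A_n}\log\PP[Z_n\in O]\ge-\inf_OI_\rho.
\end{equation}
\item If $\limsup\log A_n/\log G_n\le1-\rho$ and $0\le r<\rho$, then \eqref{lb} holds with $I_r$ in place of $I_\rho$, along a set $\mathcal N$ such that
\[
\liminf_{n\to\infty}\frac1{\log G_n}\sum_{i\le n,\ i\in\mathcal N}\gamma_i\ge\frac{\rho-r}{1-r}.
\]
\item If (M) holds and $\limsup\log A_n/\log G_n\ge1-\rho$, there is an infinite set $\mathcal N$ such that, for every $t\neq0$,
\[
\limsup_{n\to\infty,\ n\in\mathcal N}\frac{v_n^2}{A_n}\log P_n(t)\le-I_\rho(t).
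\]
\end{enumerate}
These sets depend only on $(A_n)$, $(G_n)$, $\rho$ and $r$.
\end{theo}

\paragraph{Remark} For the estimator \eqref{rec}, Parts 1 and 2 apply with $\rho=ap$ as soon as $h_n=O(n^{-a})$, $0<a<1/p$. Part 2 then bounds the lower logarithmic density of $\mathcal N$. By the results of MPT, the bound \eqref{lb} is attained by $h_n=cn^{-a}$.

\subsection{Converse of the pointwise LDP and MDP}
\begin{theo}\label{one}\textbf{(One level forces regular variation)}\\
Let (C1)--(C3) and (M) hold. The following statements are equivalent.
\begin{description}
\item (i) For some $t\in\mathcal R\setminus\{0\}$, the sequence $v_n^2A_n^{-1}\log P_n(t)$ has a nonzero limit.
\item (ii) $y$ varies regularly with an exponent $-\rho$, where $0\le\rho<1$.
\end{description}
When they hold, $(Z_n)$ satisfies a LDP with speed $(A_n/v_n^2)$ and good rate function $I_\rho$.
\end{theo}

\paragraph{Remark} The endpoint of $\mathcal R$ has to be excluded. In the Poisson case, take $\theta_n=f(x)$ and $K\ge0$ with compact support. Then $P_n(-f(x))=\prod_{i\le n}(1-q_i)$, where
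\[
q_i=\PP\left[K\left((x-X_i)/h_i\right)>0\right]\sim f(x)\,\mathrm{Leb}\{K>0\}\,h_i^d.
\]
If no $q_i$ equals $1$, it follows that $A_n^{-1}\log P_n(-f(x))$ has a finite nonzero limit, whether or not $y$ varies regularly.

\subsection{LDP with an arbitrary speed}
We say that a LDP with good rate function $I$ has a \emph{nondegenerate upper tail} if $0<\inf_{[t_0,\infty[}I<\infty$ for some $t_0>0$.

\begin{theo}\label{free}\textbf{(Characterization of the LDP for the density estimator)}\\
In the Poisson case, let (C1)--(C3) and (M) hold. The following statements are equivalent.
\begin{description}
\item (i) For some speed, $(Z_n)$ satisfies a LDP with a nondegenerate upper tail.
\item (ii) For some positive sequence $(\nu_n)$, $\nu_n^{-1}\log P_n(t)$ has a finite nonzero limit for infinitely many $t$ in a compact subset of $]0,\infty[$.
\item (iii) $y$ varies regularly with an exponent $-\rho$, where $0\le\rho\le1$.
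\end{description}
When they hold, $(Z_n)$ satisfies a LDP with speed $(h_n^d/\gamma_n)$ and good rate function $\Gamma_\rho^*$.
\end{theo}

\paragraph{Remark} For the estimator \eqref{rec}, this speed is $(nh_n^d)$, and the endpoints $a=0$ and $a=1/d$ are included. When $a=1/d$, Fatou's lemma gives $nh_n^d=o(A_n)$, so the speed of MPT is too large.

\medskip
Theorem \ref{free} has no analogue in the quadratic case.

\begin{prop}\label{quad}\textbf{(Quadratic LDP and MDP without regular variation)}\\
In the quadratic case, let (C1)--(C3) hold and assume that $\max_{i\le n}1/y_i=O(B_n/G_n)$. Then $(Z_n)$ satisfies a LDP with speed $(G_n^2/(v_n^2B_n))$ and good rate function $I_0$.
\end{prop}

In the two examples below, $g_n\equiv1$, $v_n\equiv1$, (C1) and (C3)ii) are assumed, and $y_n\asymp n^{-r}$ for some $0<r<1$. Hence (C2), (C3)i) and the condition on $(y_n)$ in Proposition \ref{quad} hold.

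\paragraph{Example 1} Let $h_n=2^{-\lfloor a\log_2n\rfloor}$ with $0<a<1/p$. This sequence is nonincreasing and lies between $n^{-a}$ and $2n^{-a}$. It is not regularly varying, since $h_{n+1}/h_n=1/2$ infinitely often. By Theorem \ref{free}, $(f_n(x)-f(x))$ satisfies no LDP with a nondegenerate upper tail, whatever the speed. For $|\alpha|\ge1$, Proposition \ref{quad} gives a LDP with speed $(n^2/\sum_{i\le n}h_i^{-p})$. By Theorem \ref{one}, no level has a nonzero limit at the speed of MPT.

\paragraph{Example 2} Assumption (M) cannot be removed from Theorem \ref{one}. Let $|\alpha|\ge1$ and $0<\rho<1$. Set $\chi=-1$ on $\bigcup_{k\ge0}[8^k,2\cdot8^k[$ and $\chi=1$ elsewhere, and define
\[
F(T)=\exp\int_1^T\frac{1-\rho\chi(s)}s\,ds,\qquad h_n^p=F(n+1)-F(n).
\]
Then $F(T)\asymp T^{1-\rho/3}$, $y_n\asymp n^{-\rho/3}$ and $A_n\sim F(n)$. Since $\chi^2=1$, we have $(s^2/F)'=(1-\rho^2)/F'$ a.e. Since $\chi$ is constant on $[n,n+1[$, we also have $1/y_n\sim\int_n^{n+1}1/F'$. Therefore $n^2/B_n\sim(1-\rho^2)A_n$. By Proposition \ref{quad}, $(Z_n)$ satisfies the LDP with speed $(A_n)$ and rate function $I_\rho$. Yet not even $(A_n)$ is regularly varying, because $F(2T)/F(T)$ takes each of the values $2^{1\pm\rho}$ for arbitrarily large $T$.

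\section{Proofs}
The letter $C$ denotes positive constants. Assumption (C2) gives $\max_{i\le n}g_i/G_n\to0$. Since $G_n^2\le A_nB_n$, (C3)i) gives $A_n/v_n^2\to\infty$, and in particular $A_n\to\infty$. For $i\le n$, set $L_i=L((x-X_i)/h_i)$ and
\[
\xi_{n,i}=\frac{v_n}{h_i^{d+|\alpha|}}\left(L_i-\E L_i\right),\qquad
\kappa_{n,i}(w)=\frac{v_n^2}{h_i^p}\log\E\exp\left(w\frac{h_i^p}{v_n^2}\xi_{n,i}\right).
\]
Then $\kappa_{n,i}(0)=\kappa_{n,i}'(0)=0$ and, by (C3)ii),
\begin{equation}\label{dec}
Z_n=\frac1{G_n}\sum_{i=1}^ng_i\xi_{n,i}+o(1)
\end{equation}
with a nonrandom remainder. All our results rest on the next three lemmas.

\begin{lemma}\label{lap}\textbf{(Laplace transforms)}
\begin{enumerate}
\item For every $W>0$, the numbers $\delta_i=\sup_{n\ge i}\sup_{|w|\le W}|\kappa_{n,i}''(w)-\kappa''(w)|$ are finite and tend to $0$.
\item Let $n\to\infty$ along some sequence, and let $c_n>0$ be such that $\max_{i\le n}c_n/y_i$ stays bounded. Set $b_n=G_nc_n/v_n^2$. Then, for every $u\in\R$,
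\begin{equation}\label{cgf}
\frac1{b_n}\log\E e^{ub_nZ_n}=\frac1{G_n}\int_0^{G_n}\frac{y(s)}{c_n}\,\kappa\left(\frac{uc_n}{y(s)}\right)ds+o(1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}\label{tilt}\textbf{(Lower bound by a change of measure)}\\
Let $\tau:[0,1]\to\mathcal R$ be continuous and set $\bar\tau=\int_0^1\tau$. For every $\varepsilon>0$,
\[
-v_n^2\log\PP\left[|Z_n-\bar\tau|<\varepsilon\right]\le\int_0^{G_n}y(s)\,\kappa^*\big(\tau(s/G_n)\big)\,ds+o(A_n).
\]
\end{lemma}

Under (M), Helly's theorem shows that every sequence $T_k\to\infty$ has a subsequence along which $y(sT_k)/y(T_k)$ converges, for all $s>0$, to some $Y(s)\in[0,\infty]$. We call $Y$ a \emph{limit profile}. It is nonincreasing and $Y(1)=1$. When $Y(T)>0$, we set
\[
\Lambda_T(u)=\int_0^TY(s)\,\kappa\left(\frac u{Y(s)}\right)ds,\qquad
J_T(t)=\sup_{u\in\R}\left\{utT-\Lambda_T(u)\right\},
\]
the integrand being $0$ where $Y=\infty$.

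\begin{lemma}\label{prof}\textbf{(LDP along a limit profile)}\\
Let (M) hold and let $Y$ be the limit profile along $(T_k)$. Let $T>0$ be such that $Y(T-)<\infty$ and $Y(T+)>0$, and choose $n_k$ with $G_{n_k}\sim TT_k$. Then $(Z_{n_k})$ satisfies a LDP with speed $(T_ky(T_k)/v_{n_k}^2)$ and good rate function $J_T$. The function $J_T$ is real analytic on $]0,\infty[$, and
\begin{equation}\label{tail}
\lim_{k\to\infty}\frac{-v_{n_k}^2\log P_{n_k}(t)}{T_ky(T_k)}=J_T(t)\in\,]0,\infty[
\end{equation}
for all $t>0$. If $Y$ is finite, \eqref{tail} holds for all $t\in\mathcal R\setminus\{0\}$, and the supremum defining $J_T(t)$ is attained.
\end{lemma}
Such integers $n_k$ always exist, because $G_{n+1}/G_n\to1$.

The lemmas are proved in Section 3.1. Theorems \ref{low}, \ref{one} and \ref{free} are proved in Sections 3.2, 3.3 and 3.4, and Proposition \ref{quad} in Section 3.5. We use the G\"artner--Ellis theorem in the following form (Dembo and Zeitouni (1998), Theorem 2.3.6). If $\nu_n\to\infty$ and $\nu_n^{-1}\log\E e^{u\nu_nZ_n}$ converges on $\R$ to a finite differentiable function $\Lambda$, then $(Z_n)$ satisfies a LDP with speed $(\nu_n)$ and good rate function $\Lambda^*$.

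\subsection{Proof of Lemmas \ref{lap}, \ref{tilt} and \ref{prof}}
\subsubsection*{Proof of Lemma \ref{lap}}
Set $\epsilon=h_i^{|\alpha|}/v_n$, which is bounded. In the Poisson case $\epsilon=1$. In the quadratic case $\epsilon\to0$ as $i\to\infty$, uniformly in $n\ge i$. Differentiating twice gives
\[
\kappa_{n,i}''(w)=\frac1{h_i^d}\left[\frac{\E L_i^2e^{w\epsilon L_i}}{\E e^{w\epsilon L_i}}-\left(\frac{\E L_ie^{w\epsilon L_i}}{\E e^{w\epsilon L_i}}\right)^2\right],
\]
so $\delta_i<\infty$. Since $\E|L_i|\le h_i^d\|f\|_\infty\int|L|$, we have $\E e^{w\epsilon L_i}=1+O(h_i^d)$ and $\E L_ie^{w\epsilon L_i}=O(h_i^d)$. Moreover,
\[
h_i^{-d}\,\E L_i^2e^{w\epsilon L_i}=\int L^2(z)e^{w\epsilon L(z)}f(x-h_iz)\,dz\longrightarrow\kappa''(w)
\]
by dominated convergence. These estimates are uniform in $|w|\le W$ and $n\ge i$, which proves Part 1.

Set $z_i=c_n/y_i$. By \eqref{dec} and independence, the left-hand side of \eqref{cgf} equals
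\[
\frac1{G_n}\sum_{i=1}^ng_i\frac{\kappa_{n,i}(uz_i)}{z_i}+o(1).
\]
The $z_i$ are bounded, so Part 1 gives $|\kappa_{n,i}(uz_i)-\kappa(uz_i)|/z_i\le C\delta_i$. Since $G_n^{-1}\sum_{i\le n}g_i\delta_i\to0$, Part 2 follows. $\square$

\subsubsection*{Proof of Lemma \ref{tilt}}
Set $\tau_i=\tau(G_i/G_n)$ and $w_i=(\kappa')^{-1}(\tau_i)$. The $w_i$ are bounded uniformly in $i$ and $n$. Let $Q_n$ be the probability measure whose density with respect to $\PP$ is proportional to $\exp(v_n^{-2}\sum_{i\le n}w_ih_i^p\xi_{n,i})$. Under $Q_n$, the $\xi_{n,i}$ are independent, with means $\kappa_{n,i}'(w_i)$ and variances $v_n^2h_i^{-p}\kappa_{n,i}''(w_i)$. By Lemma \ref{lap} and \eqref{dec},
\[
\E_{Q_n}Z_n=\frac1{G_n}\sum_{i=1}^ng_i\tau_i+o(1)\to\bar\tau,\qquad
\mathrm{Var}_{Q_n}Z_n\le C\frac{v_n^2B_n}{G_n^2}\to0.
\]
Hence the event $E_n=\{|Z_n-\bar\tau|<\varepsilon\}$ satisfies $Q_n(E_n)\to1$. The relative entropy $H_n$ of $Q_n$ with respect to $\PP$ is given by
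\[
v_n^2H_n=\sum_{i=1}^nh_i^p\left[w_i\kappa_{n,i}'(w_i)-\kappa_{n,i}(w_i)\right]
=\sum_{i=1}^nh_i^p\left[\kappa^*(\tau_i)+O(\delta_i)\right].
\]
Now $A_n\to\infty$ and $\kappa^*\circ\tau$ is uniformly continuous. The last sum is therefore $O(A_n)$, and it differs by $o(A_n)$ from the integral in the lemma. We conclude with the entropy inequality $-Q_n(E_n)\log\PP(E_n)\le H_n+\log2$ and the fact that $v_n^2=o(A_n)$. $\square$

\subsubsection*{Proof of Lemma \ref{prof}}
Take $n=n_k$ and $c_n=y(T_k)$. By (M) and $Y(T+)>0$, $\max_{i\le n}c_n/y_i$ stays bounded. By bounded convergence, the right-hand side of \eqref{cgf} tends to $\Lambda_T(u)/T$, and $c_nB_n/G_n$ tends to $T^{-1}\int_0^T1/Y$. The latter limit is positive because $Y(T-)<\infty$, so (C3)i) gives $b_n\to\infty$. As $b_n\sim T\,T_ky(T_k)/v_n^2$, the LDP follows from the G\"artner--Ellis theorem.

The function $\Lambda_T$ is entire, $\Lambda_T''>0$ on $\R$, and $\Lambda_T'(u)=\int_0^T\kappa'(u/Y)$. On the open interval $T^{-1}\Lambda_T'(\R)$, the supremum defining $J_T$ is thus attained, and $J_T$ is real analytic and vanishes only at $0$. Since $J_T$ is convex, the LDP gives \eqref{tail} at the nonzero points of this interval. By monotone convergence, the interval contains $]0,\infty[$, and it equals $\mathcal R$ when $Y$ is finite. $\square$

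\subsection{Proof of Theorem \ref{low}}
\paragraph{Part 1.} For $\sigma>0$, set $\ell_n=\log(A_n/G_n^\sigma)$ and $\mathcal N_\sigma=\{n:\ \ell_n=\min_{i\le n}\ell_i\}$. If $\sigma>1-\rho$, then $\liminf\ell_n=-\infty$, so $\mathcal N_\sigma$ is infinite. For $n\in\mathcal N_\sigma$ and $i\le n$, we have $A_i\ge A_n(G_i/G_n)^\sigma$. Choose an increasing sequence $n_k\in\mathcal N_{1-\rho+1/k}$, and let $\mathcal N$ be the set of its terms. Since $\max_{i\le n}g_i/G_n\to0$,
\begin{equation}\label{peak}
\liminf_{n\to\infty,\ n\in\mathcal N}\frac{A(sG_n)}{A_n}\ge s^{1-\rho}\qquad(0<s\le1).
\end{equation}

Let $t\in O\cap\mathcal R$. As $\Gamma_\rho'(\R)=\mathcal R$, there is $u$ with $\Gamma_\rho'(u)=t$. Set $\tau(s)=\kappa'(us^\rho)$ and $\phi=\kappa^*\circ\tau$. Then $\bar\tau=t$, the function $\phi$ is continuous and nondecreasing on $[0,1]$, and
\[
\int_0^1s^{-\rho}\phi(s)\,ds=ut-\Gamma_\rho(u)=\Gamma_\rho^*(t).
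\]
An integration by parts gives
\[
\frac1{A_n}\int_0^{G_n}y(s)\phi(s/G_n)\,ds=\phi(1)-\int_0^1\frac{A(sG_n)}{A_n}\,d\phi(s).
\]
By \eqref{peak} and Fatou's lemma, the upper limit of this quantity along $\mathcal N$ is at most
\[
\phi(1)-\int_0^1s^{1-\rho}\,d\phi(s)=(1-\rho)\int_0^1s^{-\rho}\phi(s)\,ds=I_\rho(t).
\]
By Lemma \ref{tilt}, the left-hand side of \eqref{lb} is at least $-I_\rho(t)$. Finally $\inf_{O\cap\mathcal R}I_\rho=\inf_OI_\rho$, since $I_\rho$ is infinite outside $\overline{\mathcal R}$ and nonincreasing on $]-\infty,0]$.

\paragraph{Part 2.} Take $\sigma=1-r$ and $\mathcal N=\mathcal N_\sigma$. Then \eqref{peak} holds with $r$ in place of $\rho$, and hence so does \eqref{lb}. The running minimum of $(\ell_i)$ decreases only at times $i\in\mathcal N$, and then by at most $\ell_{i-1}-\ell_i\le\sigma\log(G_i/G_{i-1})$. Therefore
\[
\sigma\sum_{2\le i\le n,\ i\in\mathcal N}\log\frac{G_i}{G_{i-1}}\ge\ell_1-\ell_n\ge(\rho-r+o(1))\log G_n.
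\]
The claim follows from $\log(G_i/G_{i-1})\sim\gamma_i$.

\paragraph{Part 3.} Let $0<\sigma<1-\rho$. Now $\limsup\ell_n=\infty$, so there are arbitrarily large $n$ such that $A_i\le A_n(G_i/G_n)^\sigma$ for all $i\le n$. For such an $n$, set $c_n=A_n/G_n$ and $\eta(s)=y(sG_n)/c_n$. Taking $i=n-1$ gives
\[
h_n^p\ge A_n\left(1-(1-\gamma_n)^\sigma\right)\ge\sigma\gamma_nA_n,
\]
so $\eta\ge\sigma$ on $]0,1]$ by (M). The function $\Delta(s)=s^\sigma-\int_0^s\eta$ vanishes at $0$ and $1$. It is nonnegative at the points $G_i/G_n$ and concave between them, so $\Delta\ge0$.

For fixed $u$, the function $\Phi(z)=z\kappa(u/z)$ is convex on $]0,\infty[$, so $\Phi'\circ\eta$ is a nonincreasing step function. As in the majorization inequality of Hardy, Littlewood and P\'olya,
\[
\int_0^1\left[\Phi(\sigma s^{\sigma-1})-\Phi(\eta(s))\right]ds\ge\int_0^1\Phi'(\eta(s))\Delta'(s)\,ds=-\int_0^1\Delta\,d(\Phi'\circ\eta)\ge0.
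\]
Thus $\int_0^1\Phi(\eta)\le\sigma\Gamma_{1-\sigma}(u/\sigma)$. Take positive $\sigma_k\uparrow1-\rho$, choose for each of them such an integer $n_k>n_{k-1}$, and set $\mathcal N=\{n_k\}$. By \eqref{cgf}, with $b_n=A_n/v_n^2$,
\[
\limsup_{n\to\infty,\ n\in\mathcal N}\frac1{b_n}\log\E e^{ub_nZ_n}\le(1-\rho)\Gamma_\rho\left(\frac u{1-\rho}\right).
\]
The Fenchel--Legendre transform of the right-hand side is $I_\rho$, and Chernoff's inequality completes the proof. $\square$

\subsection{Proof of Theorem \ref{one}}
Assume (ii). Lemma \ref{prof}, with $T_k=G_k$, $T=1$ and $Y(s)=s^{-\rho}$, gives the LDP and the tail limits with speed $(G_ny_n/v_n^2)$ and rate function $\Gamma_\rho^*$. By Karamata's theorem, $A_n\sim G_ny_n/(1-\rho)$. This proves (i) and the last assertion.

Assume now that $v_n^2A_n^{-1}\log P_n(t)\to-c$ with $0<c\le\infty$. We treat $t>0$. For $t<0$, the same proof applies to $-Z_n$ and $u\mapsto\kappa(-u)$.

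\subsubsection*{Step 1: the limit profiles are finite and positive}
Since $\mathcal R$ is an open interval containing $0$ and $t$, there is a continuous $\tau:[0,1]\to\mathcal R$ that vanishes on some interval $[0,s_0]$, $s_0>0$, and has $\bar\tau>t$. Lemma \ref{tilt} gives
\[
-v_n^2\log P_n(t)\le C\int_{s_0G_n}^{G_n}y+o(A_n).
\]
Hence $c<\infty$ and, by (M), $A_n\le CG_ny(s_0G_n)$ for large $n$. Given a large $T$, we apply this to an $n$ such that $T\le s_0G_n\le2T$. We obtain a constant $C_0$ such that
\begin{equation}\label{apriori}
Ty(T)\le A(T)\le C_0Ty(T)\qquad\text{for all large }T.
\end{equation}
In particular $y(T)\le A(2T)/T\le2C_0y(2T)$. Every limit profile $Y$ is therefore finite and positive on $]0,\infty[$.

By \eqref{apriori}, $(\log A)'(T)\ge1/(C_0T)$ for almost all large $T$. For fixed $s<1$ and large $T$, it follows that $A(sT)\le C_0s^{1/C_0}Ty(T)$. Together with bounded convergence away from $0$, this shows, in the notation of Lemma \ref{prof}, that
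\[
\frac{A_{n_k}}{T_ky(T_k)}\to\int_0^TY<\infty.
\]
Comparing with \eqref{tail}, we find that every limit profile satisfies
\begin{equation}\label{eq1}
J_T(t)=c\int_0^TY\qquad\text{for all }T>0.
\end{equation}

\subsubsection*{Step 2: the tilt of the newest observation is constant}
Let $T$ be a continuity point of a limit profile $Y$. The supremum defining $J_T(t)$ is attained at the $u>0$ such that
\begin{equation}\label{crit}
\int_0^T\kappa'\left(u/Y(s)\right)ds=tT.
\end{equation}
Keep this $u$ fixed. By \eqref{eq1}, the function
\[
S\mapsto utS-\int_0^SY\kappa(u/Y)-c\int_0^SY
\]
is nonpositive on $]0,\infty[$ and vanishes at $S=T$. Its derivative at $T$ exists, and so it is zero. In terms of $w=u/Y(T)$, this reads
\[
wt-\kappa(w)=c.
\]
Since $Y(s)\ge Y(T)$ for $s\le T$, \eqref{crit} also gives $\kappa'(w)\ge t$. On the half-line $\{\kappa'\ge t\}$, the function $w\mapsto wt-\kappa(w)$ is strictly decreasing. Hence $w>0$ is determined by $c$ and $t$: it depends neither on $T$ nor on $Y$. Equation \eqref{crit} becomes
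\[
\int_0^T\kappa'\left(wY(T)/Y(s)\right)ds=tT.
\]

Now let $T>0$ be arbitrary, and approach it from either side by continuity points. The last equation then holds with $Y(T-)$ and with $Y(T+)$ in place of $Y(T)$. As $\kappa'$ is strictly increasing, $Y(T-)=Y(T+)$. Thus every limit profile is continuous and satisfies
\begin{equation}\label{eq2}
\int_0^1\kappa'\left(w\frac{Y(T)}{Y(sT)}\right)ds=t\qquad\text{for all }T>0.
\end{equation}

\subsubsection*{Step 3: a maximum principle}
Fix $\lambda\in\,]0,1[$ and set $M=\limsup_{T\to\infty}y(\lambda T)/y(T)$. By (M) and Step 1, $M=\lambda^{-r}$ for some finite $r\ge0$. Let $Y$ be a limit profile along a sequence that realizes this upper limit. Then $Y(\lambda)=M$ and $Y(\lambda s)\le MY(s)$ for all $s>0$, so that
\[
\frac{Y(\lambda)}{Y(\lambda s)}\ge\frac{Y(1)}{Y(s)}.
\]
The integrals in \eqref{eq2} for $T=\lambda$ and $T=1$ are equal. By continuity, this inequality is therefore an equality for all $s\in\,]0,1]$. In other words, $\Pi(s)=s^rY(s)$ satisfies $\Pi(\lambda s)=\Pi(s)$ on $]0,1]$. In particular, $\Pi$ attains its maximum and its minimum on $]0,1]$.

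At a maximum point $T$, we have $Y(T)/Y(sT)\ge s^r$ for all $s\le1$. At a minimum point, the reverse inequality holds. Applying \eqref{eq2} at these two points yields
\[
\int_0^1\kappa'(ws^r)\,ds=t.
\]
The left-hand side is strictly decreasing in $r$. So $r$ equals a number $\rho\ge0$ that depends only on $w$ and $t$.

The same argument, with the first inequalities reversed, shows that the lower limit of $y(\lambda T)/y(T)$ is also $\lambda^{-\rho}$. Since $\lambda$ is arbitrary, $y$ varies regularly with exponent $-\rho$. Finally $\rho<1$, because $Y(s)=s^{-\rho}$ is integrable at $0$ by Step 1. $\square$

\subsection{Proof of Theorem \ref{free}}
Under (iii), Lemma \ref{prof} with $T_k=G_k$ and $T=1$ gives (i) and the last assertion, since $G_ny_n=h_n^d/\gamma_n$.

Assume (i), with rate function $I$, and set $\underline I(t)=\inf_{[t,\infty[}I$. This function is nondecreasing, and it is left-continuous because $I$ is good. It is thus finite and positive on an interval $[t_1,t_0]$ with $0<t_1<t_0$. At each of its continuity points in this interval, the LDP gives $\nu_n^{-1}\log P_n(t)\to-\underline I(t)$. This proves (ii).

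Assume (ii), and let $\mathcal S$ be the infinite set of levels that it provides. Set $D(T)=y(T)/y(2T)$. By (M) and (C3)i),
\[
\frac T{y(T)}\le\int_0^{2T}\frac1y=o(T^2).
\]
Hence $Ty(T)\to\infty$, which forces $\liminf_{T\to\infty}D(T)\le2$. We do not yet know that $D$ is bounded, so we first work at times where it is.

\subsubsection*{Step 1: limit profiles along which $D$ is bounded}
We claim that there is $\rho\ge0$ such that, whenever $T_k\to\infty$ and $D(T_k)$ is bounded,
\begin{equation}\label{claim}
y(sT_k)/y(T_k)\to s^{-\rho}\qquad(0<s<2).
\end{equation}
It suffices to identify the limit profiles $Y$ along such sequences. They satisfy $Y(2)>0$ and $Y(1)=1$, so Lemma \ref{prof} applies to every $T\in\,]1,2[$.

Comparing \eqref{tail} with (ii) shows that $\nu_{n_k}/(T_ky(T_k))$ has a limit $\beta=\beta(Y,T)\in\,]0,\infty[$, and that $J_T/\beta$ does not depend on $(Y,T)$ on $\mathcal S$. Since $\mathcal S$ has an accumulation point in $]0,\infty[$, analyticity extends this to all of $]0,\infty[$. By Legendre duality, for $u>0$,
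\[
\frac1\beta\Lambda_T\left(\frac{\beta u}T\right)=\sup_{t>0}\left\{ut-\frac{J_T(t)}\beta\right\}.
\]
The entire function on the left is therefore independent of $(Y,T)$.

For odd $j$, the coefficient of $u^{j+1}$ in $\kappa$ is $f(x)\int K^{j+1}/(j+1)!$, which is positive. This is where the Poisson case is used. Comparing Taylor coefficients, we see that the numbers
\[
\mu_j=\frac1T\int_0^T\left(\frac\beta{TY(s)}\right)^jds,\qquad j\text{ odd},
\]
do not depend on $(Y,T)$. Neither does $\lim_j\mu_j^{1/j}=\beta/(TY(T-))$. Hence there are constants $m_j\in\,]0,1]$, independent of $(Y,T)$, such that
\begin{equation}\label{mom}
\int_0^TY^{-j}=m_j\,T\,Y(T-)^{-j}\qquad(j\text{ odd},\ 1<T<2).
\end{equation}

Define $\rho\ge0$ by $m_1=1/(1+\rho)$. The Lipschitz function $b(T)=\int_0^T1/Y$ satisfies $Tb'=(1+\rho)b$ a.e.\ on $]1,2[$. It is thus proportional to $T^{1+\rho}$ there, and by \eqref{mom}, $Y(T)$ is proportional to $T^{-\rho}$ on $]1,2[$. Differentiating \eqref{mom} now gives $m_j=1/(1+j\rho)$ for all odd $j$.

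It remains to identify $Y$ on $]0,1]$. Fix $T\in\,]1,2[$ and let $V$ be uniform on $]0,1[$. By \eqref{mom}, the $[0,1]$-valued variables $\zeta=Y(T)/Y(TV)$ and $V^\rho$ have the same odd moments. Thus $\E[\zeta\varphi(\zeta^2)]=\E[V^\rho\varphi(V^{2\rho})]$ for all polynomials $\varphi$, and so for all continuous $\varphi$. The two laws agree on $]0,1]$, and hence on $[0,1]$. Both variables are nondecreasing functions of $V$, so they are equal almost surely. By monotonicity, $Y(s)$ is proportional to $s^{-\rho}$ on the whole of $]0,2[$. Since $Y(1)=1$, \eqref{claim} is proved.

\subsubsection*{Step 2: backward induction}
Set $M=2^\rho+3$. By monotonicity, the convergence in \eqref{claim} is uniform on $[1/4,1]$. Arguing by contradiction, we obtain $T_0$ such that
\[
T\ge T_0\ \text{ and }\ D(T)\le M\quad\Longrightarrow\quad D\le M\ \text{ on }[T/4,T/2].
\]
There are arbitrarily large $T$ with $D(T)\le3$. Starting from one of them and iterating the implication, we get $D\le M$ on $[T_0,T/2]$. Hence $D\le M$ on $[T_0,\infty[$, and \eqref{claim} holds for every sequence $T_k\to\infty$. So $y$ varies regularly with exponent $-\rho$, and $\rho\le1$ because $Ty(T)\to\infty$. $\square$

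\subsection{Proof of Proposition \ref{quad}}
Part 2 of Lemma \ref{lap} applies with $c_n=G_n/B_n$, and $b_n=G_n^2/(v_n^2B_n)\to\infty$ by (C3)i). Since $\kappa$ is quadratic, the main term in \eqref{cgf} equals $\kappa(u)c_nB_n/G_n=\kappa(u)$. The G\"artner--Ellis theorem gives the LDP with rate function $\kappa^*=I_0$. $\square$

\section*{References}
{\small
\begin{description}
\item Barry, P.D. (1963). On a theorem of Besicovitch. \emph{Quart. J. Math. Oxford} 14, 293--302.
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Choquet, G. and Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250, 799--801.
\item Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.
\item Drasin, D. and Shea, D.F. (1976). Convolution inequalities, regular variation and exceptional sets. \emph{J. Analyse Math.} 29, 232--293.
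\item Gao, F. (2003). Moderate deviations and large deviations for kernel density estimators. \emph{J. Theoret. Probab.} 16, 401--418.
\item Kiesel, R. and Stadtm\"uller, U. (2000). A large deviation principle for weighted sums of independent identically distributed random variables. \emph{J. Math. Anal. Appl.} 251, 929--939.
\item Korenovskii, A.A. (1992). The exact continuation of a reverse H\"older inequality and Muckenhoupt's conditions. \emph{Math. Notes} 52, 1192--1201.
\item Louani, D. (1998). Large deviations limit theorems for the kernel density estimator. \emph{Scand. J. Statist.} 25, 243--253.
\item Mokkadem, A., Pelletier, M. and Slaoui, Y. (2009). The stochastic approximation method for the estimation of a multivariate probability density. \emph{J. Statist. Plann. Inference} 139, 2459--2478.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate deviations principles for recursive kernel estimators of a multivariate density and its partial derivatives. arXiv:math/0601429.
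\item Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives. \emph{Aust. N. Z. J. Stat.} 47, 489--502.
\item Slaoui, Y. (2013). Large and moderate deviation principles for recursive kernel density estimators defined by stochastic approximation method. arXiv:1301.6392.
\item Wolverton, C.T. and Wagner, T.J. (1969). Asymptotically optimal discriminant functions for pattern classification. \emph{IEEE Trans. Inform. Theory} 15, 258--265.
\item Yamato, H. (1971). Sequential estimation of a continuous probability density function and mode. \emph{Bull. Math. Statist.} 14, 1--12.
\end{description}}

\end{document}
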